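# A Short Proof of Adaptive Composition for Typical Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Bassily and Freund that typical stability is preserved under adaptive composition. One argument covers both the pure and the approximate case. We fix the dataset, remove some mass from the real and simulated transcript distributions, and compare what remains by an exponential moment. The dataset is randomized only in a final application of Markov's inequality. The resulting bound implies both of the original composition theorems over their entire parameter ranges, and improves their first parameter by a factor of at least three.

## 1 Introduction

Typical stability, due to Bassily and Freund [BF16], asks that on most datasets an algorithm behave like an oracle that knows only the data distribution. It controls generalization error without assuming independent samples or bounded sensitivity. The main theorem of [BF16] says that the property survives $k$ adaptively chosen analyses of the same dataset. It is stated in a pure form (Theorem 4.2 there) and an approximate form (Theorem 4.8). The difficulty is that every algorithm has its own exceptional datasets, and an analyst can use earlier answers to look for an algorithm for which the actual dataset is exceptional.

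**The Composition Bound.** We prove that for all $\delta,\beta\in(0,1)$, the $k$-fold adaptive composition of $(\eta,\tau,\nu)$-typically stable algorithms is

$$\Big(\varepsilon_k,\ \ k(\tau+\delta)+\frac{\nu}{\beta}\sum_{t=0}^{k-1}e^{\varepsilon_t},\ \ \beta\Big)\text{-typically stable},\qquad \varepsilon_t=\eta\sqrt{2t\ln(1/\delta)}+\frac{t\eta^2}{2}.$$

Both theorems of [BF16] follow by choosing $\delta$ and $\beta$. Here $\tau$ and $\delta$ enter linearly, whereas the original bounds divide them by a power of $\eta$ and then take a square root. The restrictions $\eta\le 3/2$ and $\tau\le\eta/50$ of the approximate theorem are not needed.

**Earlier Proofs.** The proof in [BF16] studies the joint distribution of the dataset and the transcript. It has four parts:

1. a bound on the expected log-likelihood ratio of each round;
2. Azuma's inequality;
3. an induction on the probability of a growing bad set;
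4. the conditioning lemma of [KS14], which returns from the joint distribution to individual datasets.

The approximate case has a separate proof, with further bad sets and two estimates modeled on [RRST16]. The only other proof we know of is that of Banihashem et al. [BBE+26, Section 5.3], written for i.i.d. data. They correct an inconsistency in the original argument and allow the parameters to vary between rounds. They keep its combination of concentration and induction.

**What Is Simpler Here.** We fix the dataset first, and delete the troublesome mass from *both* processes before comparing them. The remainders are then close for every dataset, typical or not, and the deleted mass is a telescoping sum. We never form the joint distribution, so no conditioning lemma is needed. We never condition on a likelihood ratio being bounded, so $\tau>0$ needs no separate estimates. The only analytic input is that a random variable confined to an interval of length $2\eta$ has variance at most $\eta^2$. In particular, we invoke no composition theorem for differential privacy.

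**Other Related Work.** We keep one key idea of [BF16]: bad histories are rare for the oracle, whose outputs are independent of the data, and this transfers to the real process at the price of a likelihood ratio.

Our other ingredients are familiar from differential privacy, and we prove what we use. Truncating two distributions against each other is the standard way to handle the additive parameter; see [DRV10, KOV15] and especially [Ste22, Section 4.3]. The moment bound in Lemma 3.1 is that of [BS16], in the bounded-range form of [CR21], and its proof is the usual proof of Hoeffding's lemma [Hoe63]. Multiplying moments across rounds is the method of [ACG+16, BS16, Mir17]. Discarding runs at a bad event resembles the "identical until bad" arguments of cryptography [BR06]. Our contribution is the way these pieces are combined.

For i.i.d. data, typical stability is the perfect generalization of Cummings et al. [CLN+16], so our bound applies to that notion too.

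**Notation.** Datasets lie in $\mathcal X^n$. We write $\mathbf x$ for a fixed dataset and $\mathbf X\sim\mathbf P$ for a random one. For a nonnegative function $u$, we write $u(E)=\sum_{z\in E}u(z)$, and $|u|$ for its total mass. As in [BF16], we use discrete notation for outputs. Appendix A explains how to read the proof for continuous outputs.

## 2 Definitions

We state indistinguishability for nonnegative functions, since some of ours will have mass less than one.

**Definition 2.1 (Indistinguishability).** We write $u\approx_{\eta,\tau}v$ if every set $E$ satisfies
$$u(E)\le e^\eta v(E)+\tau\qquad\text{and}\qquad v(E)\le e^\eta u(E)+\tau.$$
For random variables, the notation refers to their distributions.

**Definition 2.2 (Typical Stability [BF16, Definition 2.2]).** Let $\mathcal P$ be a family of distributions on $\mathcal X^n$. A randomized algorithm $\mathcal A$ is *$(\eta,\tau,\nu)$-typically stable* with respect to $\mathcal P$ if each $\mathbf P\in\mathcal P$ admits a distribution $w$ on outputs, called the *oracle*, such that
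$$\mathbf P\big(\{\mathbf x:\ \mathcal A(\mathbf x)\approx_{\eta,\tau}w\}\big)\ge1-\nu.$$

The case $\tau=0$ is called *pure*, and the case $\tau>0$ *approximate*. The family $\mathcal P$ is arbitrary and fixed from now on.

## 3 A Basic Property of Indistinguishable Distributions

For nonnegative functions $u,v$ with the same support, put
$$M_\lambda(u,v)=\sum_z u(z)^{1+\lambda}\,v(z)^{-\lambda},$$
where the sum runs over that support. In particular, $M_\lambda(0,0)=0$. The next lemma says that removing mass $\tau$ from each of two indistinguishable distributions brings these moments under control.

**Lemma 3.1 (Trimming).** *Let $\eta>0$ and $0\le\tau<1$, and let $a\approx_{\eta,\tau}w$ be probability distributions. There are nonnegative functions $\bar a\le a$ and $\bar w\le w$, with the same support and each of mass $1-\tau$, such that for all $\lambda>0$,*
$$\max\big\{M_\lambda(\bar a,\bar w),\ M_\lambda(\bar w,\bar a)\big\}\le e^{\lambda(1+\lambda)\eta^2/2}.$$

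*Proof.* With $E=\{a>e^\eta w\}$, the function $\min(a,e^\eta w)$ has mass $1-a(E)+e^\eta w(E)\ge1-\tau$. Likewise $\min(w,e^\eta a)$ has mass at least $1-\tau$. Each of these two functions is at most $e^\eta$ times the other. Scale each down to mass exactly $1-\tau$, and call the results $\bar a$ and $\bar w$. Scaling shifts the log-ratio by a constant, so $\ell=\ln(\bar a/\bar w)$ takes values in an interval of length $2\eta$.

For real $\lambda$, let
$$g(\lambda)=\ln M_\lambda(\bar a,\bar w)=\ln\sum_z\bar a(z)e^{\lambda\ell(z)}.$$
Then $g''(\lambda)$ is the variance of $\ell$ under the distribution proportional to $\bar a e^{\lambda\ell}$, so $g''\le\eta^2$. Hence $g(\lambda)-\lambda(1+\lambda)\eta^2/2$ is concave. It equals $\ln(1-\tau)$ at both $\lambda=-1$ and $\lambda=0$, so it is at most $\ln(1-\tau)\le0$ for $\lambda>0$. The other bound is symmetric. ∎

## 4 Adaptive Composition

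We use the model of [BF16, Section 4]. A *history* of length $t$ is a sequence $h=(z_1,\dots,z_t)$ of outputs. On dataset $\mathbf x$, the mechanism $\mathcal M^k$ starts from the empty history. For $t=0,\dots,k-1$, it extends the current history $h$ by the output of an algorithm $\mathcal A_{t+1}(\mathbf x,h)$, run with fresh coins. It returns the final history. The standing assumption is that $\mathcal A_{t+1}(\cdot,h)$ is $(\eta,\tau,\nu)$-typically stable for every fixed $t$ and $h$.

**Theorem 4.1 (Adaptive Composition).** *Let $k\ge1$, $\eta>0$, $\tau,\nu\in[0,1)$ and $\delta,\beta\in(0,1)$. Put*
$$\varepsilon_t=\eta\sqrt{2t\ln(1/\delta)}+\frac{t\eta^2}{2},\qquad S=\sum_{t=0}^{k-1}e^{\varepsilon_t}.$$
*Then $\mathcal M^k$ is $\big(\varepsilon_k,\ k(\tau+\delta)+\nu S/\beta,\ \beta\big)$-typically stable.*

The idea is to compare the real process with the process that runs each oracle on the earlier oracle outputs. At a history where the next outputs of the two processes are indistinguishable, we trim both. At any other history, we delete both. We then show that the remainders are close, and that for most datasets little was removed.

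### 4.1 Proof of Theorem 4.1

Fix $\mathbf P\in\mathcal P$. For a history $h$ of length $t<k$, let $w_h$ be an oracle for $\mathcal A_{t+1}(\cdot,h)$. Let $Q_0$ be the unit mass on the empty history, and set $Q_{t+1}(h,z)=Q_t(h)w_h(z)$. These distributions do not depend on the dataset. The oracle for $\mathcal M^k$ will be $Q_k$.

Now fix any dataset $\mathbf x$. Let $a_h$ be the distribution of $\mathcal A_{t+1}(\mathbf x,h)$, and let $P_t$ be the distribution of the first $t$ outputs of $\mathcal M^k(\mathbf x)$. The *bad* histories of length $t$ are
$$B_t=B_t(\mathbf x)=\{h:\ a_h\not\approx_{\eta,\tau}w_h\}.$$
If $h$ is bad, put $\bar a_h=\bar w_h=0$. Otherwise take $\bar a_h,\bar w_h$ from Lemma 3.1. Starting from $p_0=q_0=Q_0$, define
$$p_{t+1}(h,z)=p_t(h)\,\bar a_h(z),\qquad q_{t+1}(h,z)=q_t(h)\,\bar w_h(z).$$
Then $p_t\le P_t$ and $q_t\le Q_t$, and $p_t$ and $q_t$ have the same support.

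**Step 1: The remainders are close.** For $\lambda>0$, Lemma 3.1 gives
$$M_\lambda(p_{t+1},q_{t+1})=\sum_h p_t(h)^{1+\lambda}q_t(h)^{-\lambda}M_\lambda(\bar a_h,\bar w_h)\le e^{\lambda(1+\lambda)\eta^2/2}M_\lambda(p_t,q_t).$$
Thus $M_\lambda(p_t,q_t)\le e^{t\lambda(1+\lambda)\eta^2/2}$.

Positive numbers $u,v$ satisfy $u\le e^{\varepsilon}v+e^{-\lambda\varepsilon}u^{1+\lambda}v^{-\lambda}$, because the last term exceeds $u$ when $u>e^\varepsilon v$. Summing this inequality over any set $E$ of histories yields
$$p_t(E)\le e^{\varepsilon_t}q_t(E)+\exp\big(t\lambda(1+\lambda)\eta^2/2-\lambda\varepsilon_t\big).$$
For $t\ge1$, take $\lambda=\sqrt{2\ln(1/\delta)/(t\eta^2)}$. Then $\varepsilon_t=t\eta^2(\lambda+\tfrac12)$, and the last term is $e^{-t\eta^2\lambda^2/2}=\delta$. The same argument applies with $p$ and $q$ exchanged, so
$$p_t\approx_{\varepsilon_t,\delta}q_t\qquad(1\le t\le k).\tag{1}$$

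**Step 2: The removed mass.** Put
$$b(\mathbf x)=\sum_{t=0}^{k-1}e^{\varepsilon_t}Q_t(B_t).$$
Each round removes all the mass at bad histories and a $\tau$ fraction of the rest, so $|p_t|-|p_{t+1}|\le\tau+p_t(B_t)$. By (1), $p_t(B_t)\le e^{\varepsilon_t}Q_t(B_t)+\delta$ for $t\ge 1$, while $p_0(B_0)=Q_0(B_0)$. Summing over $t<k$ gives
$$1-|p_k|\le k\tau+(k-1)\delta+b(\mathbf x).\tag{2}$$
The same bound holds for $1-|q_k|$, since $|q_t|-|q_{t+1}|\le\tau+q_t(B_t)\le\tau+Q_t(B_t)$.

The function $P_k-p_k$ is nonnegative and has mass $1-|p_k|$. So by (1) and (2), every set $E$ satisfies
$$P_k(E)\le p_k(E)+1-|p_k|\le e^{\varepsilon_k}Q_k(E)+k(\tau+\delta)+b(\mathbf x).$$
The same holds with $(P_k,p_k)$ and $(Q_k,q_k)$ exchanged. Hence, for every dataset $\mathbf x$,
$$\mathcal M^k(\mathbf x)\approx_{\varepsilon_k,\ k(\tau+\delta)+b(\mathbf x)}Q_k.\tag{3}$$

**Step 3: Averaging over the dataset.** Let $\mathbf X\sim\mathbf P$. By typical stability, each fixed history is bad with probability at most $\nu$. As $Q_t$ does not depend on the dataset,
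$$\mathbb E\,b(\mathbf X)=\sum_{t=0}^{k-1}e^{\varepsilon_t}\sum_hQ_t(h)\,\mathbb P\big[h\in B_t(\mathbf X)\big]\le\nu S.$$
By Markov's inequality, $b(\mathbf X)\le\nu S/\beta$ with probability at least $1-\beta$. Together with (3), this proves the theorem. ∎

### 4.2 The original bound in the pure case

It remains to compare constants with [BF16]. Both theorems there assert $(3\eta_k,\tau^*,\tau^*)$-typical stability, for certain $\eta_k$ and $\tau^*$. We obtain $(\eta_k,\tau^*,\tau^*)$.

There is nothing to prove if $\tau^*\ge1$. Otherwise, apply Theorem 4.1 with $\beta=\tau^*$. Its second parameter is then at most $\big(k(\tau+\delta)+\nu S\big)/\tau^*$. It therefore suffices to choose $\delta$ so that
$$\varepsilon_k\le\eta_k\qquad\text{and}\qquad k(\tau+\delta)+\nu S\le(\tau^*)^2.\tag{4}$$

**Corollary 4.2 (cf. [BF16, Theorem 4.2]).** *Let $k\ge2$, $\eta>0$, $\tau=0$, $\nu\in[0,1)$ and $\tau'\in(0,1)$. Put*
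$$\eta_t=\eta\sqrt{2t\ln(1/\tau')}+t\eta(e^\eta-1),\qquad \tau^*=5\Big(\frac{k\tau'}{\eta}+\frac\nu\eta\sum_{t=0}^{k-1}e^{\eta_t}\Big)^{1/2}.$$
*Then $\mathcal M^k$ is $(\eta_k,\tau^*,\tau^*)$-typically stable.*

*Proof.* If $\eta\le25$, take $\delta=\tau'$. Then $\varepsilon_t\le\eta_t$ for all $t$, and $25/\eta\ge1$, so (4) holds.

If $\eta>25$, take $\delta=\tau'/\eta$. For $t\ge1$,
$$\varepsilon_t+\ln(2\eta)\le\eta\sqrt{2t\ln(1/\tau')}+\Big[\eta\sqrt{2t\ln\eta}+\frac{t\eta^2}{2}+\ln(2\eta)\Big]\le\eta_t,$$
since each bracketed term is at most $t\eta^2$ and $3\eta\le e^\eta-1$. As $k\ge2$ and $\varepsilon_0\le\varepsilon_1$, it follows that
$$S\le2\sum_{t=1}^{k-1}e^{\varepsilon_t}\le\frac1\eta\sum_{t=1}^{k-1}e^{\eta_t},$$
and (4) holds again. ∎

### 4.3 The original bound in the approximate case

**Corollary 4.3 (cf. [BF16, Theorem 4.8]).** *Let $k\ge2$, $\eta\in(0,3/2]$, $\tau\in(0,\eta/50]$ and $\nu,\tau'\in(0,1)$. Put $\hat\tau=2\tau/(1-e^{-\eta})$ and*
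$$\begin{aligned}
\psi(\tau)&=\tau(2e^\eta+1)+\tau^2\Big(1+\frac{2e^{2\eta}}{(e^\eta-1)^2}\big(4e^{2\eta}+4e^\eta-3-2e^{-\eta}+e^{-2\eta}\big)\Big),\\
\eta_t&=2\eta\sqrt{2t\ln(1/\tau')}+t\Big(2\eta\Big(\frac{e^{2\eta}}{1-\hat\tau}-1\Big)+\psi(\tau)\Big),\\
\tau^*&=5\Big(\frac{k(\hat\tau+\tau')}{2\eta}+\frac{\nu}{2\eta}\sum_{t=0}^{k-1}e^{\eta_t}\Big)^{1/2}.
\end{aligned}$$
*Then $\mathcal M^k$ is $(\eta_k,\tau^*,\tau^*)$-typically stable.*

*Proof.* Take $\delta=\tau'$. From $1-e^{-\eta}\ge\eta/(1+\eta)$ we get $\hat\tau\le(1+\eta)/25<1$. Also $\psi(\tau)\ge0$, so
$$\eta_t\ge2\eta\sqrt{2t\ln(1/\tau')}+4t\eta^2\ge\varepsilon_t.$$
Since $\tau\le\hat\tau$ and $25/(2\eta)\ge1$, condition (4) holds. ∎

The asymptotic forms stated in [BF16] follow from these explicit formulas by substitution.

## Appendix A: Variants of the Model

**Continuous Outputs.** Let the output spaces be standard Borel, and let the algorithms and oracles be Markov kernels. (This measurability is implicit in [BF16], where it is needed to define the composed processes.) In Lemma 3.1, take densities with respect to $a+w$. Read "same support" as mutual absolute continuity, and $M_\lambda(u,v)$ as $\int(du/dv)^\lambda\,du$. Since $\ell$ is bounded, $g$ can be differentiated under the integral.

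Densities of kernels on such spaces can be chosen jointly measurable in $(\mathbf x,h,z)$. A history is bad exactly when one of the two minima in Lemma 3.1 has mass below $1-\tau$, so the bad sets and the trimmed kernels are measurable. The derivative $dp_t/dq_t$ is the product of the one-round derivatives. Section 4.1 now applies with integrals in place of sums, and each exchange of integrals is justified by Tonelli's theorem.

**Randomized Analysts.** Suppose the analyst has coins $r$ independent of the dataset. Then (3) holds for each $r$, with an oracle and an error $b(\mathbf x,r)$ that depend on $r$. Average its two inequalities over $r$, and apply Step 3 to $\mathbb E_r\,b(\mathbf x,r)$. The parameters do not change.

**Unequal Parameters.** Suppose, as in [BBE+26], that round $i$ has its own fixed parameters $\eta^{(i)}>0$ and $\tau^{(i)},\nu^{(i)}\in[0,1)$. In Section 4.1, replace $t\eta^2$ by $V_t=\sum_{i\le t}(\eta^{(i)})^2$, so that $\varepsilon_t=\sqrt{2V_t\ln(1/\delta)}+V_t/2$. The same three steps show that $\mathcal M^k$ is
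$$\Big(\varepsilon_k,\ \ k\delta+\sum_{i=1}^k\tau^{(i)}+\frac1\beta\sum_{i=1}^ke^{\varepsilon_{i-1}}\nu^{(i)},\ \ \beta\Big)\text{-typically stable}.$$
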